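# What Does Tikhonov Regularization Estimate Below 1/n? Least Squares and k-Class Limits in Non-Identified Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

Without completeness, the Tikhonov estimator of a functional linear IV model converges to the minimum-norm point of the identified set if $\alpha_n\to0$ and $n\alpha_n\to\infty$. We ask what it estimates for smaller $\alpha_n$. We consider Gaussian data whose canonical correlations are square summable and below one. Suppose that the cross-covariance operator and its adjoint have infinite-dimensional null spaces that carry slowly decaying variances and satisfy two regularity conditions. Then, for every sequence with $n\alpha_n\to0$, the estimator tracks the population $k$-class regression in which $1-k$ equals the estimator's degrees of freedom divided by $n$. This holds for each linear functional that is continuous in the prediction norm. If the covariance eigenvalues are also of order $j^{-a}$ and $j^{-b}$, the limit is the best predictor in the closure of the identified set when $n^{-a-b}\ll\alpha_n\ll n^{-1}$, and the ordinary regression when $\alpha_n\ll n^{-a-b}$. Some decay condition is needed: with an irrelevant instrument and exponentially decaying eigenvalues, the estimator can remain random.

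## 1 Introduction

Instrumental regression with functional data leads to an equation

$$K\varphi=r,$$

in which the operator $K$ and the right side $r$ are both estimated. If $K$ is not injective, the data determine only the set $\varphi+\mathcal N(K)$. A regularized estimator still returns one function, and we would like to know which.

For the Tikhonov estimator, Babii and Florens (2017) show that the limit is the solution of smallest norm, $\varphi_1$, which they call the best approximation. Their results for the functional linear model require $n\alpha_n\to\infty$. The minimum-norm solution is also the target in Florens, Johannes, and Van Bellegem (2011), Bennett et al. (2023), and Meunier et al. (2024); see Baquet and Van Bever (2026) for extensions. Han, Lane, and Sokullu (2026) obtain rates for complete operators that drift towards irrelevance. These papers use enough regularization to dominate the noise.

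We ask which function is selected when the noise in $\hat K$ dominates the penalty. In a finite-dimensional model the answer is a random point (Phillips, 1989; Choi and Phillips, 1992). In infinite dimensions we find that the randomness can disappear again, and that new deterministic limits take its place. For Gaussian data satisfying Assumptions 1–3 below, with covariance eigenvalues of order $j^{-a}$ and $j^{-b}$, the regularization path is as follows.

| Tuning parameter | What is estimated |
|---|---|
| $n^{-1}\ll\alpha_n\ll1$ | the best approximation $\varphi_1$ |
| $\alpha_n\sim c/n$ | a random point of the identified set |
| $n^{-a-b}\ll\alpha_n\ll n^{-1}$ | the best predictor of $Y$ in the closure of the identified set |
| $\alpha_n\asymp n^{-a-b}$ | a $k$-class regression with $0<k<1$ |
| $\alpha_n\ll n^{-a-b}$ | the ordinary regression of $Y$ on $Z$ |

The last three rows concern linear functionals that are continuous in the prediction norm. They are cases of one formula,

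$$k=1-\frac1n\operatorname{tr}\left[\hat K^*\hat K(\alpha_nI+\hat K^*\hat K)^{-1}\right],$$

which is our main result. The Tikhonov criterion contains neither a first-stage projection nor a sum of squared residuals, yet both appear in the limit. The norms that define the criterion drop out. The formula requires no source condition and no lower bound on $\alpha_n$.

That many instruments pull two-stage least squares towards least squares is classical (Nagar, 1959; Bekker, 1994; see Han and Phillips, 2006, for GMM). The closest result that we know is in Farbmacher et al. (2024). They have one endogenous regressor and a ridge first stage, and the trace of the smoother governs the bias. Here there are infinitely many regressors, and the weights on the moments are fixed and summable. The many-instrument effect arises because sampling noise in the regressors uses up the leading instruments.

This mechanism is related to the implicit regularization studied by Bartlett et al. (2020), Zhou, Sutherland, and Srebro (2020), and Cheng and Montanari (2024) in regression without instruments. The contrast between polynomial and exponential spectra has a counterpart for ridgeless prediction risk (Mallinar et al., 2022).

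Section 2 treats the threshold $1/n$. Section 3 states the main theorem, and Section 4 shows that it fails for exponential spectra. Proofs are in the appendices.

## 2 The model and the first threshold

Let $\mathcal E$ and $\mathcal F$ be separable, infinite-dimensional real Hilbert spaces. As in Florens and Van Bellegem (2015), we observe $n$ independent copies of $(Y,Z,W)\in\mathbf R\times\mathcal E\times\mathcal F$, where

$$Y=\langle Z,\varphi\rangle+U,\qquad \mathbb E[UW]=0 .$$

Put $K\phi=\mathbb E[W\langle Z,\phi\rangle]$ and $r=\mathbb E[YW]$, and let $\hat K$ and $\hat r$ be the corresponding sample means. For a deterministic sequence $\alpha_n>0$, the estimator is

$$\hat\varphi=(\alpha_nI+\hat K^*\hat K)^{-1}\hat K^*\hat r .$$

We write $\Pi_{\mathcal V}$ for the orthogonal projection on $\mathcal V$, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\ell_j(\cdot)$ for the $j$-th largest eigenvalue. The best approximation is $\varphi_1=\Pi_{\mathcal N(K)^\perp}\varphi$.

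Our first result locates the end of the known regime. It does not use normality. If $\mathbb E[\|W\|^2(\|Z\|^2+Y^2)]<\infty$, the central limit theorem in Hilbert space gives

$$\sqrt n\,(\hat K-K,\ \hat r-\hat K\varphi_1)\xrightarrow{d}(\mathbb G,g),$$

where $\mathbb G$ is a Gaussian Hilbert–Schmidt operator. Put $\mathbb G_0=\Pi_{\mathcal N(K^*)}\mathbb G\,\Pi_{\mathcal N(K)}$ and $g_0=\Pi_{\mathcal N(K^*)}g$.

**Theorem 1.** *Suppose that this moment condition holds, $\alpha_n\to0$, and $n\alpha_n\to c\in(0,\infty]$. Then, in the norm topology of $\mathcal E$,*

$$\hat\varphi\xrightarrow{d}\varphi_1+(cI+\mathbb G_0^*\mathbb G_0)^{-1}\mathbb G_0^*g_0,$$

*where the second term is zero if $c=\infty$.*

The limit lies in the identified set. For finite $c$ it differs from $\varphi_1$ whenever $\mathbb G_0^*g_0\neq0$. The case $c=\infty$ is the one treated by Babii and Florens (2017).

## 3 Limits below the first threshold

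### 3.1 The k-class regressions

Let $P$ be the law of $(Y,Z,W)$, and write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L_2(P)$. Let $\mathcal Z$ and $\mathcal W$ be the closures in $L_2(P)$ of $\{\langle Z,\phi\rangle:\phi\in\mathcal E\}$ and $\{\langle W,h\rangle:h\in\mathcal F\}$. Let $C:\mathcal Z\to\mathcal W$ be the restriction of $\Pi_{\mathcal W}$. Its singular values are the canonical correlations.

**Assumption 1.** *(i) $(Y,Z,W)$ is centered and jointly Gaussian, and the covariance operators $\Sigma_Z$ and $\Sigma_W$ are injective; (ii) $\|C\|<1$ and $\|C\|_2<\infty$.*

For $\kappa\in(0,1]$ define

$$\theta_\kappa=\arg\min_{\theta\in\mathcal Z}\ \kappa\,\mathbb E(Y-\theta)^2+(1-\kappa)\,\mathbb E\left(\mathbb E[Y-\theta\mid W]\right)^2 .$$

This is the population $k$-class regression of Theil (1958) with $k=1-\kappa$, also known as anchor regression (Rothenhäusler et al., 2021). Its first-order condition is

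$$\langle Y-\theta_\kappa,\ \kappa\xi+(1-\kappa)C\xi\rangle_P=0\quad\text{for all }\xi\in\mathcal Z, \tag{1}$$

which gives

$$\theta_\kappa=\langle Z,\varphi\rangle+\kappa\left(\kappa I+(1-\kappa)C^*C\right)^{-1}\mathbb E[U\mid Z].$$

By the spectral theorem, $\kappa\mapsto\theta_\kappa$ extends continuously to $[0,1]$, with endpoints

$$\theta_0=\langle Z,\varphi\rangle+\Pi_{\mathcal N(C)}U,\qquad\theta_1=\mathbb E[Y\mid Z].$$

Thus $\theta_0$ is the best predictor of $Y$ among all $\theta\in\mathcal Z$ with $\mathbb E[Y-\theta\mid W]=0$.

### 3.2 The main result

We say that a positive sequence $s_j\downarrow0$ *decays slowly* if

$$\sup_{m\ge1}\ \limsup_{j\to\infty}\ s_j/s_{j+m}<\infty .$$

This holds if $s_j\asymp j^{-a}$, if $s_j\asymp\exp(-j^{\gamma})$ with $0<\gamma<1$, or if $s_{j+1}/s_j\to1$. It fails if $s_j\asymp e^{-aj}$.

**Assumption 2.** *(i) There are closed subspaces $\mathcal E_0\subset\mathcal N(K)$ and $\mathcal E_1\subset\mathcal E$ such that:*

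- *$\mathcal E_0$ is infinite-dimensional, and the eigenvalues of $\Sigma_Z$ compressed to $\mathcal E_0$ decay slowly;*
- *$\langle\Sigma_Z\phi,\phi'\rangle=0$ for all $\phi\in\mathcal E_0$ and $\phi'\in\mathcal E_1$, and $\mathcal E_0+\mathcal E_1$ is closed and has finite codimension.*

*(ii) The same holds with $(\mathcal F,\Sigma_W,K^*)$ in place of $(\mathcal E,\Sigma_Z,K)$.*

*(iii) The variables $\langle Z,\nu\rangle$ with $\nu\in\mathcal N(K)$ are dense in $\mathcal N(C)$.*

**Example 1.** *Let $K$ have finite rank, possibly zero, and let the eigenvalues of $\Sigma_Z$ and $\Sigma_W$ decay slowly. Parts (i) and (ii) hold by interlacing, with $\mathcal E_0=\mathcal N(K)$ and $\mathcal E_1=\{0\}$. Part (iii) holds because a dense subspace meets a closed subspace of finite codimension densely.*

**Example 2.** *Let $Z$ and $W$ be jointly stationary on the circle, and let their cross-spectrum vanish exactly on an infinite set $J$ of frequencies. All the operators are block diagonal in the Fourier basis. Assumption 2 holds with $\mathcal E_0=\mathcal N(K)$ and $\mathcal E_1=\mathcal E_0^\perp$ if both spectra, restricted to $J$ and sorted, decay slowly. Here $K$ may have infinite rank.*

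**Assumption 3.** *$\ell_j(\Sigma_Z)\asymp j^{-a}$ and $\ell_j(\Sigma_W)\asymp j^{-b}$ for some $a,b>1$.*

We study the functionals $\langle\cdot,\mu\rangle$ with $\mu=\mathbb E[Z\xi]$ and $\xi\in\mathcal Z$. These are exactly the linear functionals that are continuous in the prediction norm $\|\langle Z,\cdot\rangle\|_P$. They include every coefficient in the eigenbasis of $\Sigma_Z$. The degrees of freedom per observation are

$$\hat\kappa=\frac1n\operatorname{tr}\left[\hat K^*\hat K(\alpha_nI+\hat K^*\hat K)^{-1}\right]\in[0,1].$$

**Theorem 2.** *Suppose that Assumption 1 holds, and that either*

*(a) Assumption 2 holds and $n\alpha_n\to0$; or*

*(b) Assumption 3 holds and $\alpha_n=O(n^{-a-b})$.*

*Then, for every $\xi\in\mathcal Z$ and $\mu=\mathbb E[Z\xi]$,*

$$\langle\hat\varphi,\mu\rangle-\langle\theta_{\hat\kappa},\xi\rangle_P\xrightarrow{p}0 .$$

The inner product is computed with $\hat\kappa$ held fixed. Case (b) does not restrict the null spaces, so it includes complete models.

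**Corollary 1.** *Suppose that Assumptions 1 and 3 hold, and let $\mu=\mathbb E[Z\xi]$ with $\xi\in\mathcal Z$.*

1. *If Assumption 2 also holds, $n\alpha_n\to0$, and $n^{a+b}\alpha_n\to\infty$, then $\langle\hat\varphi,\mu\rangle\xrightarrow{p}\langle\theta_0,\xi\rangle_P$.*
2. *If $\alpha_n\asymp n^{-a-b}$, then Theorem 2 applies, and $1/\hat\kappa$ and $1/(1-\hat\kappa)$ are $O_p(1)$.*
3. *If $n^{a+b}\alpha_n\to0$, then $\langle\hat\varphi,\mu\rangle\xrightarrow{p}\mathbb E[Y\xi]$.*

**Remark 1.** The two sides of the threshold $1/n$ correspond to different identifying restrictions. Above it, the limit is the structural parameter if and only if $\varphi\perp\mathcal N(K)$. In part 1 of the corollary, it is the structural parameter if and only if $\mathbb E[U\langle Z,\nu\rangle]=0$ for all $\nu\in\mathcal N(K)$. In the first regime the estimator sets the non-identified coefficients to zero. In the second it treats the corresponding regressors as exogenous.

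**Remark 2.** In part 1 the limit is the same over a polynomially wide range of tuning parameters, and it satisfies every moment condition. Stability of a coefficient in $\alpha_n$ therefore does not show that the coefficient is identified.

## 4 Irrelevant instruments with exponential spectra

If $K=0$, then $\theta_\kappa=\mathbb E[Y\mid Z]$ for all $\kappa$. With Gaussian data and slowly decaying spectra, Theorem 2 says that an independent instrument reproduces the ordinary regression whenever $n\alpha_n\to0$. This is false for very smooth curves.

**Theorem 3.** *Suppose that Assumption 1 holds, $K=0$, and $\operatorname{Var}(Y\mid Z)>0$. Let $\ell_j(\Sigma_Z)\asymp e^{-aj}$ and $\ell_j(\Sigma_W)\asymp e^{-bj}$ with $a,b>0$. Let $n\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, and let $\phi_1$ be a leading unit eigenvector of $\Sigma_Z$. Then, for any centering $c_n$ that is a function of $(Z_i,W_i)_{i\le n}$,*

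$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Pr\left(|\langle\hat\varphi,\phi_1\rangle-c_n|\le\delta\right)=0 .$$

In particular, the first coefficient does not converge in probability to any constant. The proof shows that the effective number of moments left to determine this coefficient stays bounded, as in a finite-dimensional model.

## 5 Conclusion

The best approximation describes only the first part of the Tikhonov path. For the Gaussian models of Theorem 2(a), the whole path below $1/n$ is described by $k$-class regressions, indexed by one observable number.

Theorem 2 concerns linear functionals, and we make no claim about convergence in norm. Its proof uses normality. We have not treated finite-dimensional null spaces between the two thresholds, the case of one slow and one exponential spectrum, or kernel NPIV with shrinking bandwidths.

## Appendix A: Resolvent estimates

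The proofs delete regressors, instruments, or observations one at a time, as in the leave-one-out method of El Karoui et al. (2013). They do not solve a fixed-point equation. Lemma 1 shows directly that the relevant matrices have large effective rank, and their traces are then left random.

### Algebra

Let $\mathbf Z:\mathcal E\to\mathbf R^n$ be the map $\phi\mapsto(\langle Z_i,\phi\rangle)_{i\le n}$. Define $\mathbf W$ in the same way, and let $\mathbf Y,\mathbf U\in\mathbf R^n$ be the sample vectors. Put

$$A=\mathbf Z\mathbf Z^*,\qquad B=\mathbf W\mathbf W^*,\qquad\lambda=n\sqrt{\alpha_n}.$$

These Gram matrices, and the versions of them used below, are almost surely positive definite. Direct multiplication gives

$$\mathcal M:=\begin{pmatrix}A&\lambda I\\-\lambda I&B\end{pmatrix}^{-1}=\begin{pmatrix}M&-R\\R^\top&N\end{pmatrix},$$

where

$$M=(A+\lambda^2B^{-1})^{-1},\qquad N=(B+\lambda^2A^{-1})^{-1},\qquad R=\lambda(\lambda^2I+BA)^{-1}=\lambda MB^{-1}.$$

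Exchanging $A$ and $B$ exchanges $M$ with $N$ and $R$ with $R^\top$. Let $t_M,t_N,t_R$ be the three traces, and put

$$\omega=t_R/\sqrt{t_Mt_N}>0 .$$

The matrix $\mathcal M^\top\operatorname{diag}(A,B)\mathcal M$ is the symmetric part of $\mathcal M$. This gives the Ward-type identities

$$MAM+RBR^\top=M,\qquad R^\top AR+NBN=N. \tag{2}$$

Put $u=M\mathbf Y$, $v=R^\top\mathbf Y$, and $\hat h=\mathbf W^*v$. Since $\hat K=\mathbf W^*\mathbf Z/n$,

$$\hat\varphi=\mathbf Z^*u,\qquad Au+\lambda v=\mathbf Y,\qquad Bv=\lambda u,\qquad 1-\hat\kappa=\lambda t_R/n. \tag{3}$$

By (2), $\|\hat\varphi\|^2+\|\hat h\|^2=\mathbf Y^\top M\mathbf Y$.

Suppose that $A=A_-+xx^\top$. Mark by a minus the matrices built from $(A_-,B)$, and put $q=x^\top M_-x$. The Sherman–Morrison formula gives

$$M=M_--\frac{M_-xx^\top M_-}{1+q},\qquad N=N_-+\frac{R_-^\top xx^\top R_-}{1+q},\qquad R=R_--\frac{M_-xx^\top R_-}{1+q}. \tag{4}$$

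Consequently,

$$Mx=\frac{M_-x}{1+q},\qquad R^\top x=\frac{R_-^\top x}{1+q},\qquad\|R-R_-\|^2=\|M-M_-\|\,\|N-N_-\|. \tag{5}$$

We also use a small-ball bound. If $g$ is Gaussian with identity covariance and arbitrary mean, and $S\succeq0$, then

$$\Pr(g^\top Sg<\epsilon\operatorname{tr}S)\le\sqrt{e\epsilon}. \tag{6}$$

Indeed, $\mathbb E\exp(-\tau g^\top Sg)\le\det(I+2\tau S)^{-1/2}\le(2\tau\operatorname{tr}S)^{-1/2}$. Apply Markov's inequality with $\tau=1/(2\epsilon\operatorname{tr}S)$.

### Effective rank

**Lemma 1.** *Let $A=A_0+\sum_{j\ge1}x_jx_j^\top$, with $A_0\succeq0$, and let $B\succ0$. Suppose that the $x_j\sim N(0,s_jI_n)$ are independent of each other and of $(A_0,B)$, with $s_j>0$ summable. For $L>1$ put*

$$D(t)=\#\{j:1/L\le s_jt\le1\},\qquad\Delta=\frac{\|M\|_2^2}{t_M^2}+\frac{\|R\|_2^2}{t_Mt_N}.$$

*Then $\mathbb E[D(t_M)\min(1,\Delta)]$ is bounded by a constant that depends only on $L$.*

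*Proof.* Put $\Gamma_j=\|Mx_j\|^2/t_M+\|R^\top x_j\|^2/t_N$. By (2), $\sum_j\Gamma_j\le2$. It therefore suffices to prove, for each $j$, that

$$\mathbb E[\mathbb 1_F\min(1,\Delta)]\lesssim\mathbb E\Gamma_j,\qquad F=\{1/L\le s_jt_M\le1\}. \tag{7}$$

We condition on everything except $x=x_j$. Write $s=s_j$, $t=\operatorname{tr}M_-$, $t'=\operatorname{tr}N_-$, and $\Lambda=\|M_-\|$.

*Case 1: $st\le2$.* Put $\delta_1=s\|M_-\|_2^2/t$ and $\delta_2=s\|R_-\|_2^2/t'$. On $F$ we have $t_M\ge1/(Ls)\ge t/(2L)$. Since $0\preceq M\preceq M_-$, this gives $\|M\|_2^2/t_M^2\le2L^2\delta_1$.

Next, $s\|M_-x\|^2\le s\Lambda q\le2q$, so (4) implies

$$s\|R\|_2^2\le2s\|R_-\|_2^2+\frac{4q}{(1+q)^2}\|R_-^\top x\|^2\le2s\|R_-\|_2^2+\|R_-^\top x\|^2 .$$

Since $t_N\ge t'$, the left side of (7) is at most $\min(1,\,2L^2\delta_1+3L\delta_2)$.

By Markov's inequality and (6), there is an absolute constant $c>0$ such that, with probability at least $1/2$,

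$$q\le1/c,\qquad\|M_-x\|^2\ge cs\|M_-\|_2^2,\qquad\|R_-^\top x\|^2\ge cs\|R_-\|_2^2 .$$

Moreover $t_M\le t$ and $t_N\le t'+\|R_-^\top x\|^2$. On this event, (5) gives $\Gamma_j\gtrsim\delta_1+\min(1,\delta_2)$. This proves (7).

*Case 2: $st>2$.* By (4), $t_M\ge t-\Lambda$. Hence $F$ is empty unless $s(t-\Lambda)\le1$, which we now assume. Then $s\Lambda>1$.

Let $\sqrt s\,g$ be the coordinate of $x$ along a leading eigenvector of $M_-$, and write $q=s\Lambda g^2+q'$. The variable $q'$ is independent of $g$ and has mean at most one. So the event $\{1\le|g|\le2,\ q'\le2\}$ has probability bounded below by an absolute constant. On it, $s\Lambda\le1+q\le7s\Lambda$ and $\|M_-x\|^2\ge s\Lambda^2g^2$. Therefore

$$\|Mx\|^2\ge\frac1{49s},\qquad t_M=t-\frac{\|M_-x\|^2}{1+q}\le t-\Lambda+\Lambda\,\frac{1+q'}{1+q}\le\frac4s .$$

Thus $\mathbb E\Gamma_j\gtrsim1$, which implies (7). □

If $(s_j)$ decays slowly and $L$ exceeds the supremum in the definition, then $D(t)\to\infty$ as $t\to\infty$. To see this, let $j$ be the last index with $s_j>1/t$. For fixed $m$ and large $t$, the numbers $s_{j+1},\dots,s_{j+m}$ all lie in $[1/(Lt),1/t]$.

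### Submodels

For a closed subspace $\mathcal V\subset\mathcal E$, put $A_{\mathcal V}=\mathbf Z\Pi_{\mathcal V}\mathbf Z^*$, and define $B_{\mathcal V'}$ similarly. A *submodel* is a pair $(A_{\mathcal V},B_{\mathcal V'})$ with fixed closed subspaces of finite codimension. To *delete* a direction $k$ is to restrict to $k^\perp$. If $k=0$, nothing is deleted.

**Lemma 2.** *Under Assumptions 1(i) and 3, in every submodel and for every $\epsilon\in(0,1)$,*

$$\|A_{\mathcal V}^{-1}\|=O_p(n^{a-1}),\qquad\ell_{\lceil\epsilon n\rceil}(A_{\mathcal V})=O_p(n^{1-a}).$$

*The same holds for $B_{\mathcal V'}$ with $b$ in place of $a$.*

*Proof.* In principal components, $A_{\mathcal V}=\sum_js_jg_jg_j^\top$ with independent standard Gaussian vectors $g_j$. By interlacing, $s_j\asymp j^{-a}$.

The smallest singular value of an $n\times2n$ standard Gaussian matrix is at least $\sqrt{2n}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Applied to the first $2n$ terms, this gives the first bound.

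For the second, removing the first $m$ terms is a perturbation of rank $m$. Hence $\ell_{2m}(A_{\mathcal V})\le m^{-1}\sum_{j>m}s_j\|g_j\|^2$, which has mean $O(nm^{-a})$. Take $m=\lfloor\epsilon n/2\rfloor$. □

**Lemma 3.** *Under the hypotheses of Theorem 2, $t_M$ and $t_N$ tend to infinity in probability. For every submodel, whose matrices and traces we mark by a prime,*

$$\|M'\|_2+|t_M'-t_M|=o_p(t_M),\qquad\|N'\|_2+|t_N'-t_N|=o_p(t_N),$$

$$\|R'\|_2+|t_R'-t_R|=o_p\left(\sqrt{t_Mt_N}\right).$$

*In case (b), also $\omega=O_p(1)$.*

*Proof.* It suffices to prove two facts.

- **(F1)** In every submodel, $t_M',t_N'\to\infty$ in probability, $\|M'\|_2=o_p(t_M')$, and $\|N'\|_2=o_p(t_N')$.
- **(F2)** In at least one submodel, $\|R'\|_2^2=o_p(t_M't_N')$.

Indeed, any two submodels are joined by a finite chain of additions and deletions of one direction. By (4), each step changes $M$ by a rank-one matrix whose norm is at most the larger of the norms before and after the step. The same holds for $N$. By (F1), both traces then change by a factor $1+o_p(1)$. By (5), $R$ changes by a rank-one matrix of norm $o_p(\sqrt{t_Mt_N})$. Together with (F2), this gives the displayed bounds.

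*Case (b).* Here $\lambda^2=O(n^{2-a-b})$. By Lemma 2, $\|M'\|=O_p(n^{a-1})$, and at least half of the eigenvalues of $M'^{-1}$ are $O_p(n^{1-a})$. Hence $1/t_M'=O_p(n^{-a})$. The same holds for $N'$ with $b$ in place of $a$. Also

$$\|R'\|\le\lambda\|M'\|\,\|B_{\mathcal V'}^{-1}\|=O_p\left(n^{(a+b)/2-1}\right).$$

Since $\|\cdot\|_2\le\sqrt n\|\cdot\|$ and $t_R\le n\|R\|$, we obtain (F1), (F2), and $\omega=O_p(1)$.

*Case (a), divergence of the traces.* Fix $m$ and an $m$-dimensional subspace $\mathcal H\subset\mathcal N(K^*)\cap\mathcal V'$. The restriction of $\mathbf W$ to $\mathcal H$ is independent of $\mathbf Z$. Choose a unit vector $y=\mathbf Wh$, with $h\in\mathcal H$, orthogonal to the first $m-1$ principal component columns of $\mathbf Z$. It is independent of the other columns, so

$$\mathbb E[y^\top A_{\mathcal V}y]\le\sum_{j\ge m}\ell_j(\Sigma_Z).$$

Furthermore $y^\top B_{\mathcal V'}^{-1}y\le\|h\|^2$, and $\|h\|^2=O_p(1/n)$ by the law of large numbers on $\mathcal H$. Thus

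$$1/t_M'\le y^\top M'^{-1}y\le y^\top A_{\mathcal V}y+O_p(n\alpha_n).$$

Letting $n\to\infty$ and then $m\to\infty$ gives $t_M'\to\infty$. The argument for $t_N'$ is symmetric.

*Case (a), effective rank.* Put $\mathcal V_i=\mathcal E_i\cap\mathcal V$ for $i=0,1$, and $\mathcal S=\mathcal V_0+\mathcal V_1$. Injectivity of $\Sigma_Z$ gives $\mathcal E_0\cap\mathcal E_1=\{0\}$. So addition is an isomorphism from $\mathcal E_0\times\mathcal E_1$ onto the closed space $\mathcal E_0+\mathcal E_1$. It follows that $\mathcal S\subset\mathcal V$ is closed and has finite codimension, and that $c\,\Pi_{\mathcal S}\preceq\Pi_{\mathcal V_0}+\Pi_{\mathcal V_1}\preceq2\Pi_{\mathcal S}$ for some $c>0$. Hence

$$cA_{\mathcal S}\preceq\tilde A:=A_{\mathcal V_0}+A_{\mathcal V_1}\preceq2A_{\mathcal S}. \tag{8}$$

The principal component columns of $\mathbf Z\Pi_{\mathcal V_0}$ are independent of $(A_{\mathcal V_1},\mathbf W)$. By interlacing, their variances decay slowly. So Lemma 1 applies to $(\tilde A,B_{\mathcal V'})$, whose matrices we mark by a tilde.

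Let $M_{\mathcal S},N_{\mathcal S},R_{\mathcal S}$ belong to the submodel $(A_{\mathcal S},B_{\mathcal V'})$. By (8), $\tilde M$ and $M_{\mathcal S}$ are within constant factors of each other in the matrix order, and so are $\tilde N$ and $N_{\mathcal S}$. In particular $\operatorname{tr}\tilde M\to\infty$, and Lemma 1 gives $\tilde\Delta\xrightarrow{p}0$. Therefore $\|M_{\mathcal S}\|_2=o_p(\operatorname{tr}M_{\mathcal S})$.

The resolvent identity gives $R_{\mathcal S}-\tilde R=M_{\mathcal S}(\tilde A-A_{\mathcal S})\tilde R$. By (8), the norm of $A_{\mathcal S}^{-1/2}(\tilde A-A_{\mathcal S})\tilde A^{-1/2}$ is bounded. Using (2),

$$\|R_{\mathcal S}-\tilde R\|_2^2\lesssim\|M_{\mathcal S}A_{\mathcal S}^{1/2}\|^2\,\|\tilde A^{1/2}\tilde R\|_2^2\le\|M_{\mathcal S}\|\operatorname{tr}\tilde N .$$

This proves (F2) for $(A_{\mathcal S},B_{\mathcal V'})$.

Finally, $0\preceq M'\preceq M_{\mathcal S}$, and the difference has rank at most $\dim(\mathcal V/\mathcal S)$. Hence $\|M'\|_2=o_p(t_M')$. The symmetric argument, with Assumption 2(ii), gives $\|N'\|_2=o_p(t_N')$. This proves (F1). □

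## Appendix B: Proofs

*Proof of Theorem 1.* By Skorokhod's representation, we may assume that $\mathbb G_n=\sqrt n(\hat K-K)$ and $g_n=\sqrt n(\hat r-\hat K\varphi_1)$ converge almost surely. Put $\beta_n=(n\alpha_n)^{-1/2}\to\beta=c^{-1/2}$.

For $T:\mathcal E\to\mathcal F$, let $T^\sharp(\phi,h)=(-T^*h,T\phi)$, a skew-adjoint operator on $\mathcal E\times\mathcal F$. By the normal equations, $x_n=(\hat\varphi-\varphi_1,\ \alpha_n^{-1/2}(\hat r-\hat K\hat\varphi))$ solves

$$Q_nx_n=y_n,\qquad Q_n=I+\alpha_n^{-1/2}K^\sharp+\beta_n\mathbb G_n^\sharp,\qquad y_n=(-\varphi_1,\beta_ng_n).$$

Skew-adjointness gives $\|Q_n^{-1}\|\le1$.

Let $\Pi$ be the projection on $\mathcal N(K)\times\mathcal N(K^*)$. Put $y=\lim y_n$ and $x=(I+\beta\Pi\mathbb G^\sharp\Pi)^{-1}\Pi y$. By the spectral theorem, $(I+\alpha_n^{-1/2}K^\sharp)^{-1}\to\Pi$ strongly. Hence

$$z_n:=(I+\alpha_n^{-1/2}K^\sharp)^{-1}(y-\beta\mathbb G^\sharp x)\to\Pi(y-\beta\mathbb G^\sharp x)=x .$$

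It follows that $Q_nz_n=y-\beta\mathbb G^\sharp x+\beta_n\mathbb G_n^\sharp z_n\to y$. Thus $\|x_n-z_n\|\le\|y_n-Q_nz_n\|\to0$. Since $\Pi y=(0,\beta g_0)$, the first component of $x$ is $\beta^2(I+\beta^2\mathbb G_0^*\mathbb G_0)^{-1}\mathbb G_0^*g_0$. □

The next three lemmas assume the hypotheses of Theorem 2. Define the data-dependent elements

$$\hat\theta=\langle Z,\hat\varphi\rangle\in\mathcal Z,\qquad\hat\zeta=\sqrt{t_N/t_M}\,\langle W,\hat h\rangle\in\mathcal W .$$

Call random linear forms $X_n$ *uniformly tight* if

$$\lim_{L\to\infty}\ \sup_{\|\xi\|_P\le1}\ \limsup_{n\to\infty}\ \Pr(|X_n(\xi)|>L)=0 .$$

If such forms tend to zero in probability at every point of a dense subspace, they do so at every point.

**Lemma 4.** *We have*

$$\|\hat\varphi\|^2+\|\hat h\|^2=O_p(t_M),\qquad\|u\|=o_p(t_M),\qquad\|v\|=o_p\left(\sqrt{t_Mt_N}\right).$$

*The forms $\langle\hat\theta,\cdot\rangle_P$ and $\langle\hat\zeta,\cdot\rangle_P$ are uniformly tight on $L_2(P)$.*

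*Proof.* Mark by $\circ$ the submodel that deletes the direction $\mathbb E[ZU]$. It is independent of $\mathbf U$. By Lemma 3, $\mathbf U^\top M\mathbf U\le\mathbf U^\top M_\circ\mathbf U=O_p(t_M)$. Since $\|M^{1/2}\mathbf Z\|\le1$, we obtain $\mathbf Y^\top M\mathbf Y=O_p(t_M)$. This is the first bound. The second follows from $\|u\|^2\le\|M\|\,\mathbf Y^\top M\mathbf Y$.

For the third, write

$$v=R^\top\mathbf Z\varphi+R_\circ^\top\mathbf U+(R-R_\circ)^\top\mathbf U .$$

The squared norm of the first term is at most $\|N\|\,\|\varphi\|^2$, by (2). That of the second is $O_p(\|R_\circ\|_2^2)$, by independence. That of the third is at most $\|N\|\,\mathbf U^\top M_\circ\mathbf U$, by (4) and the Cauchy–Schwarz inequality. All three are $o_p(t_Mt_N)$.

For the tightness of $\langle\hat\theta,\cdot\rangle_P$, it suffices to consider $\xi\in\mathcal Z$ with $\|\xi\|_P=1$. Put $k=\mathbb E[Z\xi]$, $\bar k=k/\|k\|$, and $x=\mathbf Z\bar k$. Let $M_-$ belong to the submodel that deletes $k$.

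For $\phi\perp k$, the variable $\langle Z,\bar k-\phi\rangle$ has covariance $\|k\|$ with $\xi$. Its squared distance from $\mathcal W$ is therefore at least $(1-\|C\|^2)\|k\|^2$. So, given $(\mathbf Z\Pi_{k^\perp},\mathbf W)$, the coordinates of $x$ are independent Gaussian variables with a common variance of at least this size. By (6),

$$\Pr\left(q<\epsilon(1-\|C\|^2)\|k\|^2\operatorname{tr}M_-\right)\le\sqrt{e\epsilon},\qquad q=x^\top M_-x . \tag{9}$$

By (5), $\langle\hat\theta,\xi\rangle_P=\|k\|\,x^\top M_-\mathbf Y/(1+q)$. Substituting $\mathbf Y=x\langle\bar k,\varphi\rangle+\mathbf Z\Pi_{k^\perp}\varphi+\mathbf U$ gives

$$|\langle\hat\theta,\xi\rangle_P|\le\|\langle Z,\varphi\rangle\|_P+\frac{\|k\|}{\sqrt q}\left(\|\varphi\|+\sqrt{\mathbf U^\top M_-\mathbf U}\right).$$

Deleting $\mathbb E[ZU]$ as well increases $M_-$ and makes it independent of $\mathbf U$. By Lemma 3, it changes the trace by a factor $1+o_p(1)$. Markov's inequality and (9) now give limiting tail bounds that do not depend on $\xi$.

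For $\langle\hat\zeta,\cdot\rangle_P$, take a unit $\xi\in\mathcal W$. Put $k=\mathbb E[W\xi]$ and $x=\mathbf Wk/\|k\|$, delete the instrument direction $k$, and let $q=x^\top N_-x$. The symmetric forms of (4) and (5) give

$$\langle\hat h,k\rangle^2=\|k\|^2\,\frac{\mathbf Y^\top(M-M_-)\mathbf Y}{1+q}\le\frac{\|k\|^2}{q}\,\mathbf Y^\top M\mathbf Y .$$

By the symmetric form of (9), this is $O_p(t_M/t_N)$, again with limiting tail bounds that do not depend on $\xi$. □

The next lemma is a version, in probability, of Stein's integration by parts; compare Bellec and Zhang (2021).

**Lemma 5.** *Put*

$$X_1(\xi)=\langle Y-\hat\theta+\omega\hat\zeta,\ \xi\rangle_P,\qquad X_2(\xi)=\langle\omega(Y-\hat\theta)-\hat\zeta,\ \xi\rangle_P .$$

*Then $X_1(\langle Z,\nu\rangle)=o_p(1)$ for every $\nu\in\mathcal E$, and $X_2(\langle W,h\rangle)=o_p(1)$ for every $h\in\mathcal F$.*

*Proof.* Let $\xi$ be one of these variables, scaled to unit variance, and let $\boldsymbol\xi\sim N(0,I_n)$ be its sample vector. Mark by a prime the submodel that deletes $k_Z=\mathbb E[Z\xi]$ and $k_W=\mathbb E[W\xi]$. Write

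$$\mathbf Y=\mathbb E[Y\xi]\,\boldsymbol\xi+y,\qquad\frac{\mathbf Zk_Z}{\|k_Z\|}=\|k_Z\|\boldsymbol\xi+z,\qquad\frac{\mathbf Wk_W}{\|k_W\|}=\|k_W\|\boldsymbol\xi+w,$$

with $z=0$ or $w=0$ if the corresponding direction is zero. The submodel and $(y,z,w)$ are jointly independent of $\boldsymbol\xi$.

Put $e=\langle Y-\hat\theta,\xi\rangle_P$ and $f=\langle\hat h,k_W\rangle=\sqrt{t_M/t_N}\,\langle\hat\zeta,\xi\rangle_P$. By Lemma 4, $e=O_p(1)$ and $f=O_p(\sqrt{t_M/t_N})$. The equations (3) imply

$$A'u+\lambda v\in e\boldsymbol\xi+\operatorname{span}(y,z),\qquad-\lambda u+B'v\in-f\boldsymbol\xi+\operatorname{span}(w).$$

Applying $\mathcal M'$, we obtain

$$u=eM'\boldsymbol\xi+fR'\boldsymbol\xi+u_0,\qquad v=eR'^\top\boldsymbol\xi-fN'\boldsymbol\xi+v_0, \tag{10}$$

where $u_0\in\operatorname{span}(M'y,M'z,R'w)$ and $v_0\in\operatorname{span}(R'^\top y,R'^\top z,N'w)$.

These spans have dimension at most three and are independent of $\boldsymbol\xi$. The projections of $\boldsymbol\xi$ on them are therefore $O_p(1)$. Hence $|\boldsymbol\xi^\top u_0|\le O_p(1)\|u_0\|$ and $|\boldsymbol\xi^\top v_0|\le O_p(1)\|v_0\|$.

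For any matrix $T$ independent of $\boldsymbol\xi$, we have $\|T\boldsymbol\xi\|=O_p(\|T\|_2)$ and $\boldsymbol\xi^\top T\boldsymbol\xi=\operatorname{tr}T+O_p(\|T\|_2)$. By (10) and Lemmas 3 and 4, it follows that $\|u_0\|=o_p(t_M)$ and $\|v_0\|=o_p(\sqrt{t_Mt_N})$. Taking inner products of (10) with $\boldsymbol\xi$ gives

$$\frac{\boldsymbol\xi^\top u}{t_M}=\frac{et_M+ft_R}{t_M}+o_p(1)=X_1(\xi)+o_p(1),$$

$$\frac{\boldsymbol\xi^\top v}{\sqrt{t_Mt_N}}=\frac{et_R-ft_N}{\sqrt{t_Mt_N}}+o_p(1)=X_2(\xi)+o_p(1).$$

If $\xi=\langle Z,\nu\rangle$, then $\boldsymbol\xi^\top u=\langle\nu,\hat\varphi\rangle=O_p(\sqrt{t_M})$. If $\xi=\langle W,h\rangle$, then $\boldsymbol\xi^\top v=\langle h,\hat h\rangle=O_p(\sqrt{t_M})$. Since $t_M,t_N\to\infty$, both claims follow. □

It remains to relate $\omega$ to the degrees of freedom. For freely independent $A$ and $B$, the identity below is a form of the multiplicativity of the $S$-transform (Voiculescu, 1987). Our matrices are dependent, and we give a direct proof.

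**Lemma 6.** $\hat\kappa=(1+\omega^2)^{-1}+o_p(1)$.

*Proof.* The law of $(\mathbf Z,\mathbf W)$ is invariant under orthogonal transformations of $\mathbf R^n$, which act on $M,N,R$ by conjugation. Averaging over this group gives, for $T\in\{M,N,R\}$ and $i,j\in\{1,2\}$,

$$\mathbb E\left[(nT_{ij}-\delta_{ij}\operatorname{tr}T)^2/\|T\|_2^2\right]\le2 .$$

For $i\neq j$ this follows from exchangeability. For $i=j$ it follows from $\operatorname{Var}(o^\top To)\le2\|T\|_2^2/(n(n+2))$, where $o$ is uniform on the sphere.

By Lemma 3, the $4\times4$ principal submatrix of $\mathcal M$ that corresponds to the first two observations is therefore

$$\frac1n\,\Theta\left[\begin{pmatrix}I_2&-\omega I_2\\\omega I_2&I_2\end{pmatrix}+o_p(1)\right]\Theta,\qquad\Theta=\operatorname{diag}\left(\sqrt{t_M}\,I_2,\sqrt{t_N}\,I_2\right).$$

The leading matrix in brackets is $\sqrt{1+\omega^2}$ times an orthogonal matrix. Hence the upper right $2\times2$ block $S$ of the inverse of this submatrix satisfies

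$$S=\rho\,(\omega I_2+o_p(1)),\qquad\rho=\frac{n}{\sqrt{t_Mt_N}\,(1+\omega^2)}. \tag{11}$$

The Schur complement formula gives a second expression,

$$S_{ij}=\lambda\delta_{ij}+\langle Z_i,HW_j\rangle,$$

where $H$ is the finite-rank operator $\mathbf Z^*R\mathbf W$ computed from observations $3,\dots,n$ with the same $\lambda$.

Condition on $H$. By a singular value decomposition, $\langle Z,HW\rangle=\sum_l\beta_l\xi_l\eta_l$, with orthonormal $\xi_l\in\mathcal Z$ and orthonormal $\eta_l\in\mathcal W$. Put $\sigma^2=\sum_l\beta_l^2$.

Given $W_2$, the variable $S_{12}$ is centered normal, and its variance is a Gaussian quadratic form with mean $\sigma^2$. Two applications of (6) give $\Pr(|S_{12}|<\epsilon\sigma)\le2\sqrt{e\epsilon}$. Since $S_{12}=o_p(\rho)$ by (11), we conclude that $\sigma=o_p(\rho)$.

The conditional mean of $S_{11}-\lambda$ is $\sum_l\beta_l\langle C\xi_l,\eta_l\rangle_P$, which is at most $\|C\|_2\,\sigma$ in absolute value. By Wick's formula, its conditional variance is at most $2\sigma^2$. Thus $S_{11}-\lambda=o_p(\rho)$, and (11) gives $\lambda=\rho(\omega+o_p(1))$. By (3),

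$$1-\hat\kappa=\frac{\lambda t_R}{n}=\frac{\omega(\omega+o_p(1))}{1+\omega^2}=\frac{\omega^2}{1+\omega^2}+o_p(1).\qquad\square$$

*Proof of Theorem 2.* Put $\kappa^*=(1+\omega^2)^{-1}$ and $d=\hat\theta-\theta_{\kappa^*}$. The map $\kappa\mapsto\theta_\kappa$ is bounded and uniformly continuous on $[0,1]$, and $\langle\hat\varphi,\mu\rangle=\langle\hat\theta,\xi\rangle_P$. By Lemma 6, it suffices to prove that $\langle d,\xi\rangle_P=o_p(1)$.

This form is uniformly tight by Lemma 4, and $C^*C$ is compact. We may therefore assume that $C^*C\xi=\gamma\xi$ for some $\gamma\ge0$.

The forms $X_1/(1+\omega)$ and $X_2/(1+\omega)$ are uniformly tight. By Lemma 5, they tend to zero on all of $\mathcal Z$ and all of $\mathcal W$, respectively. Since $\langle\hat\zeta,\xi\rangle_P=\langle\hat\zeta,C\xi\rangle_P$,

$$\langle Y-\hat\theta,\ \xi+\omega^2C\xi\rangle_P=X_1(\xi)+\omega X_2(C\xi)=o_p(1+\omega^2).$$

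By (1), the left side vanishes when $\hat\theta$ is replaced by $\theta_{\kappa^*}$. Subtracting gives

$$(1+\omega^2\gamma)\,\langle d,\xi\rangle_P=o_p(1+\omega^2).$$

This proves the claim if $\gamma>0$. It also proves it for $\gamma=0$ in case (b), where $\omega=O_p(1)$.

In case (a) with $\gamma=0$, Assumption 2(iii) allows us to take $\xi=\langle Z,\nu\rangle$ with $\nu\in\mathcal N(K)$. Then $\langle\hat\zeta,\xi\rangle_P=0$, and (1) gives $\langle Y-\theta_{\kappa^*},\xi\rangle_P=0$. Hence $\langle d,\xi\rangle_P=-X_1(\xi)$, which is $o_p(1)$ by Lemma 5. □

*Proof of Corollary 1.* We have

$$\hat\kappa=\frac1n\sum_{j=1}^n\frac{\ell_j(BA)}{n^2\alpha_n+\ell_j(BA)} .$$

The singular value inequalities for the product $B^{1/2}A^{1/2}$ give

$$\ell_n(BA)\ge\ell_n(A)\ell_n(B),\qquad\ell_{2j-1}(BA)\le\ell_j(A)\ell_j(B).$$

By Lemma 2, $1/\ell_n(BA)=O_p(n^{a+b-2})$, and $\ell_{\lceil\epsilon n\rceil}(BA)=O_p(n^{2-a-b})$ for every $\epsilon\in(0,1)$. So $\hat\kappa\xrightarrow{p}0$ in part 1 and $\hat\kappa\xrightarrow{p}1$ in part 3. In part 2, $1/\hat\kappa$ and $1/(1-\hat\kappa)$ are $O_p(1)$. Now apply Theorem 2. □

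*Proof of Theorem 3.* Here $W$ is independent of $(Y,Z)$. Put $x=\mathbf Z\phi_1$, and let $M_-$ belong to the submodel that deletes $\phi_1$. Given $(\mathbf Z,\mathbf W)$, the variable $\langle\hat\varphi,\phi_1\rangle=x^\top M\mathbf Y$ is normal with variance $\operatorname{Var}(Y\mid Z)\|Mx\|^2$. So it suffices to prove that $1/\|Mx\|=O_p(1)$.

Since $x$ is independent of $M_-$, (5) gives

$$1/\|Mx\|=O_p\left((1+\operatorname{tr}M_-)/\|M_-\|\right).$$

Let $m$ be the largest integer with $me^{-(a+b)m}\ge n\alpha_n$. Then $m\to\infty$, $m=o(n)$, and $\lambda^2\asymp nme^{-(a+b)m}$. We show that

$$1/\|M_-\|=O_p(e^{-am}),\qquad\operatorname{tr}M_-=O_p(e^{am}). \tag{12}$$

Work in principal components. Let $s_j\asymp e^{-aj}$ be the variances of the remaining regressor columns, and let $w_j\asymp e^{-bj}$ be those of the instrument columns. Let $\mathbf W_m$ consist of the first $m$ instrument columns. We use the fact that the inverse of an $m\times m$ standard Wishart matrix with $p>m+1$ degrees of freedom has mean $I/(p-m-1)$.

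For the first bound, choose a unit vector $y=\mathbf W_mh$ orthogonal to the first $m-1$ remaining regressor columns, with a random sign. Given $\mathbf W$, it is uniform on the unit sphere of the range of $\mathbf W_m$. Therefore

$$\mathbb E[y^\top B^{-1}y]\le\mathbb E\|h\|^2=\frac{\sum_{j\le m}w_j^{-1}}{m(n-m-1)}\lesssim\frac{e^{bm}}{mn},\qquad\mathbb E[y^\top A_-y]=\sum_{j\ge m}s_j\lesssim e^{-am}.$$

Hence $\mathbb E[1/\|M_-\|]\le\mathbb E[y^\top M_-^{-1}y]\lesssim e^{-am}$.

For the second bound, let $y\sim N(0,I_n)$ be independent of the data. We use the ridge identity

$$y^\top M_-y=\min_{\phi\perp\phi_1}\ \|\phi\|^2+\lambda^{-2}\|\mathbf W^*(y-\mathbf Z\phi)\|^2 .$$

Let the columns of $O$ be an orthonormal basis of the range of $\mathbf W_m$. Let $X$ consist of the first $m+2$ remaining regressor columns, scaled to unit variance. Put $\beta=(O^\top X)^+O^\top y$, and take $\phi$ with coordinates $\beta_j/\sqrt{s_j}$.

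The matrix $O^\top X$ is $m\times(m+2)$ standard Gaussian, so $\mathbb E\|\beta\|^2=m$. By symmetry, $\mathbb E\beta_j^2\le1$, and hence $\mathbb E\|\phi\|^2\lesssim e^{am}$.

The residual $y-X\beta$ is orthogonal to $\mathbf W_m$ and independent of the other instrument columns. Its mean squared norm is $(n-m)(m+1)$. Thus

$$\mathbb E\operatorname{tr}M_-\lesssim e^{am}+\lambda^{-2}nm\sum_{j>m}w_j\lesssim e^{am}.$$

This proves (12) and the theorem. □
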